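\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title[Larger Clusters, Fewer Queries]{Larger Clusters, Fewer Queries: Clustering with Side Information beyond the Hellinger Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose $n=ka$ elements form $k$ hidden clusters of size $a$. We see a similarity matrix with independent entries, distributed as $f_+$ within clusters and as $f_-$ across them, and we may ask an oracle whether two elements share a cluster. Mazumdar and Saha showed that, for the worst cluster sizes, the number of queries needed is $k^2/h$ up to a factor $\log n$, where $h$ is the squared Hellinger divergence. We ask what happens when the clusters get larger. Is an additional element one more thing to pay for, or does it help?

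For bounded log-likelihood ratios and large $k$, we determine the query complexity up to a constant factor for every $a$ up to a constant multiple of $(\log k)/h$. It rises to order $k^2/h$ at $a\approx1/h$ and can then \emph{fall} by an unbounded factor, long before the matrix alone reveals the clusters. The descent is given by an explicit formula in the R\'enyi divergences of order at least two, and the Hellinger divergence does not determine it. We also show that the complexity stays at $nk^{1-o(1)}$ until $aD(f_+\|f_-)=2\log k$, where it drops by a power of $k$.
\end{abstract}

\maketitle

\section{Introduction}

Recovering $k$ clusters on $n$ elements from same-cluster queries alone takes $\Theta(nk)$ queries \cite{dkmr}. Mazumdar and Saha \cite{ms} showed that a noisy similarity matrix can reduce this greatly. With $h=\frac12\sum_w(\sqrt{f_+(w)}-\sqrt{f_-(w)})^2$, they gave an algorithm that uses $O(k^2\log n/h)$ queries, and a worst-case lower bound of $\Omega(\min\{nk,k^2/h\})$.

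Their lower bound comes from clusters of a common size $a\approx1/h$, and the lemma behind it \cite[Lemma 1]{ms} gives nothing once $ah\ge1/4$. One might expect larger clusters to be at least as expensive. About $1/h$ known members of a cluster are needed before a typical further member can be recognized, and each of those appears to cost about $k$ queries. We show that this reasoning fails. An algorithm can begin with the most conspicuous members instead of typical ones, and a larger cluster has more of these.

\head{A Motivating Application: Entity Resolution.} In crowdsourced entity resolution, computed similarities are cheap and human answers are expensive. Suppose we can collect further unlabeled records of the same $k$ entities. By our results this can lower the \emph{total} number of questions put to the crowd, even though all the new records must be resolved too.

\head{Connection to community detection models.} For Bernoulli $f_\pm$ the matrix is a stochastic block model. With many communities, recovery without queries begins when $ah$ is of order $\log k$; see \cite{bmnn} for sparse graphs. For a single community of size $a$ among $ka$ elements, Hajek, Wu and Xu \cite{hwx} locate the threshold for almost exact recovery at $aD(f_+\|f_-)=2\log k$, where $D$ is the Kullback--Leibler divergence. Adaptive queries have been studied for two communities, with a label oracle \cite{gadde} and with a neighborhood oracle \cite{basu}. There, queries on top of an observed graph serve to repair a few ambiguous vertices. We mainly work below the threshold, where the queries have to find the clusters.

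\head{Other related works.} Asking about the most similar pairs first is a standard heuristic \cite{wang}. That a very small seed can spread through a large population is familiar from bootstrap percolation \cite{jltv}. The link between guessing in order of likelihood and R\'enyi quantities of order $1/2$ is due to Ar\i kan \cite{arikan}. Recent work on pair queries treats rounds of adaptivity \cite{cds} and noisy answers \cite{teo}, without a similarity matrix. For our problem we know of no published bounds better than those of \cite{ms}.

\head{Contributions.} We study the following problem.

\begin{problem}
The set $[n]$, $n=ka$, $a\ge2$, is split into hidden clusters $V_1,\dots,V_k$ of size $a$. The entries of $W=(w_{u,v})_{u<v}$ are independent, with pmf $f_+$ if $u,v$ share a cluster and pmf $f_-\ne f_+$ otherwise. An algorithm knows $k,a,f_\pm$ and $W$, and makes adaptive same-cluster queries. Find $Q^*(k,a)$, the least worst-case expected number of queries with which every such clustering is recovered exactly with probability at least $1/2$.
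\end{problem}

Throughout we assume that $\ell=\log(f_+/f_-)$ satisfies $|\ell|\le b$ for a constant $b\ge1$. This covers dense and sparse block models with comparable edge and non-edge probabilities. The distributions may vary with $k$, and $h$ may be arbitrarily small. Logarithms are natural. Constants $c,C$, and those in $O,\Omega,\Theta,\asymp$, depend only on $b$ and on parameters declared fixed. Put
\[
\psi(\alpha)=\log\sum_w f_+(w)^\alpha f_-(w)^{1-\alpha},\qquad D_\alpha=\frac{\psi(\alpha)}{\alpha-1},\qquad D=D_1=\psi'(1).
\]
The R\'enyi divergence $D_\alpha$ is nondecreasing in $\alpha$. Our answer is expressed through
\[
\gamma(s)=\sup_{\rho\ge1}\Big(\frac sa\Big)^{1/\rho}e^{-sD_{1+\rho}},\qquad T=T(a)=\sum_{s=1}^a\gamma(s).
\]
Informally, $1/\gamma(s)$ is the likelihood ratio that the best $s$ members of a cluster attain against $s$ known members, and $k\gamma(s)$ is the price of the next member.

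\head{Upper Bound (Algorithm).} The upper bound only needs a minimum cluster size.

\begin{theorem}\label{thm:ub}
Suppose all $k$ clusters have size at least $a$. A Las Vegas algorithm that knows $a$ and $f_\pm$ recovers them in time $O(n^2\log n)$, with $n+O(nkT/a)$ queries in expectation. For $n=ka$ this is $n+O(k^2T)$.
\end{theorem}

Since $T=O(1/h)$, for equal clusters this improves the Las Vegas bound $O(n\log n+k^2\log n/h)$ of \cite{ms}. The algorithms of \cite{ms}, on the other hand, are parameter free and need neither a minimum size nor bounded $\ell$.

\head{Lower Bound.} Our main result is that no algorithm does better, whatever it computes from the whole matrix.

\begin{theorem}\label{thm:lb}
Let $aD_2\le\frac1{10}\log k$. On a uniformly random clustering, with probability $1-o_k(1)$, any algorithm either errs or makes at least $ck^2T$ queries. Consequently, for $k\ge k_0(b)$,
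\[
Q^*(k,a)=\Theta(k^2T).
\]
\end{theorem}

For $ah\le1$ we have $T\asymp a$, so $Q^*\asymp nk$. If $f_\pm$ are fixed and $a\to\infty$, then $T\to1/(e^{D_\infty}-1)$, where $D_\infty=\sup\ell$. Thus the complexity descends from a peak of order $k^2/h$ towards a plateau of order $k^2/D_\infty$. The shape of the descent depends on the distributions.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lb}, let $ah\ge3$. Fix $r>1$, and let $q\le1/(2r)$ and $\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] If $f_\pm=\Ber(\frac{1\pm\epsilon}2)$, then $\displaystyle Q^*\asymp\frac{k^2}{h\log(ah)}+\frac{k^2}{\sqrt h}$.
\item[(b)] If $f_+=\Ber(rq)$, $f_-=\Ber(q)$, $ah\to\infty$ and $ah^2\le1$, then
\[
Q^*=\frac{k^2}h\exp\Big(-(2+o(1))\sqrt{\log r\,\log(ah)}\Big).
\]
\item[(c)] If $f_+=\Ber(q)$ and $f_-=\Ber(rq)$, then $Q^*\asymp k^2/h$.
\end{enumerate}
\end{corollary}

Cases (b) and (c) differ only by exchanging $f_+$ and $f_-$. Hence no symmetric divergence determines $Q^*$ up to constants. The slow descent ends at a sharp threshold.

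\begin{theorem}\label{thm:cliff}
Fix $\tau>0$, and let $k\to\infty$ with $aD=(2\tau+o(1))\log k$.
\begin{enumerate}
\item[(a)] If $\tau<1$, then $Q^*=nk^{1-o(1)}$.
\item[(b)] If $\tau>1$, a Las Vegas algorithm (not an efficient one) uses $O(n)+nk^{1-2\tau D_{1/2}/D+o(1)}$ queries in expectation.
\end{enumerate}
\end{theorem}

We always have $D_{1/2}/D\ge c$, so the exponent jumps at $\tau=1$. If $\sup|\ell|\to0$, then $D_{1/2}/D\to1/2$, and the drop is from $nk^{1-o(1)}$ to $O(n)$.

\head{Organization.} Section \ref{sec:lb} proves the lower bound, Section \ref{sec:alg} gives the efficient algorithm, and Section \ref{sec:cliff} proves Theorem \ref{thm:cliff}. Appendix \ref{app} evaluates $T$ in the examples.

\section{Lower Bound (Proof of Theorem \ref{thm:lb})}\label{sec:lb}

We first collect some estimates that are used throughout the paper.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
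\item[(a)] $h\asymp D_{1/2}\asymp D\asymp D_2$, and $|\psi|,|\psi'|\le Ch$ on $[-2,2]$. For $\rho\ge0$ we have $D_{1+\rho}\le\min\{b,e^{C\rho}D\}$ and $\psi''(1+\rho)\le Ce^{2b\rho}h$. For $0\le\rho\le1$ we have $D_{1-\rho}\ge(1-C\rho)D$.
\item[(b)] $s\gamma(s)\le4\sum_{s/2<t\le s}\gamma(t)$. If $t=\Omega(\min\{a,1/h\})$, then $\sum_{t<s\le a}\gamma(s)=O(t\gamma(t))$.
\item[(c)] $c\max\{1,a/(1+ah)^2\}\le T\le\min\{a,1/D_2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under the tilted law $f_\alpha\propto f_-e^{\alpha\ell}$, the second and third central moments of $\ell$ are $\psi''(\alpha)$ and $\psi'''(\alpha)$. So $|\psi'''|\le2b\psi''$, and $\psi''(\alpha)$ is within a factor $e^{2b|\alpha-1|}$ of $\psi''(1)$. Integrate, using $\psi(0)=\psi(1)=0$ and $\psi(1/2)=\log(1-h)\ge-b/2$.

(b) Both claims follow from $\gamma(s)\le(s/t)e^{-(s-t)D_2}\gamma(t)$ for $t\le s$, which is immediate from the definition.

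(c) We have $e^{-sb}\le\gamma(s)\le e^{-sD_2}$. This gives the upper bound and $T\ge c$. Let $x=1+ah$, and suppose $s=\lfloor a/x^2\rfloor\ge1$. For $\rho=\max\{1,c\log x\}$, part (a) gives $D_{1+\rho}\le Cxh$. Hence $\gamma(s)\ge c$, and $T\ge cs$ by (b).
\end{proof}

Write
\[
L(v,A)=\prod_{u\in A}e^{\ell(w_{u,v})},\qquad L(A)=\prod_{\{u,v\}\subseteq A}e^{\ell(w_{u,v})}.
\]
For a clustering $\sigma$, the product $L_\sigma=\prod_iL(V_i)$ is the density of $W$ with respect to the law $P_0$ under which all entries follow $f_-$.

We give the algorithm one random member of each cluster for free, and rename the elements so that this \emph{root} of $V_i$ is $i$. Then $\sigma$ is uniform on a set $\Sigma$ with
\[
|\Sigma|=N!/((a-1)!)^k\ge(k/e)^N,\qquad N=n-k.
\]
We fix the algorithm's coins. We may assume that the pairs answered ``yes'' form a forest.

The first tool is a form of Barron's no-hypercompression inequality \cite{barron}.

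\begin{lemma}\label{lem:pred}
Given $(\sigma,W)$, let $\pi$ be uniform on a set of size $\Pi=\Pi(\sigma,W)$. For each $W$, let $R(\cdot,\cdot\mid W)$ be nonnegative weights of total at most $1$. Then
$\Pr\big(R(\sigma,\pi\mid W)\,|\Sigma|\,\Pi\ge JL_\sigma\big)\le1/J$.
\end{lemma}

\begin{proof}
The mean of $R|\Sigma|\Pi/L_\sigma$ is $\E_{P_0}\sum_{\sigma,\pi}R(\sigma,\pi\mid W)\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:yes}
The probability that $L_\sigma\le J$ and the algorithm is correct after at most $nk$ queries, at most $m$ of them answered ``yes'', is at most $e^{2n}Jk^{m-N}$.
\end{lemma}

\begin{proof}
Given $W$, such a run is determined by the positions of its ``yes'' answers. So there are at most $\sum_{j\le m}\binom{nk}j\le k^m(1+1/k)^{nk}\le k^me^n$ possible outputs. After changing measure to $P_0$, each contributes at most $J/|\Sigma|$.
\end{proof}

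The plan is as follows. We weight each query by the likelihood ratio of the evidence directly visible for it. If the algorithm received many ``yes'' answers for little total weight, we could predict $\sigma$ from $W$ better than Lemma \ref{lem:pred} allows. So the total weight is large. Few queries of large weight exist, so the number of queries is large.

Assume $aD_2\le\frac1{10}\log k$ with $k$ large, and set
\[
\Gamma=k^{1/4},\quad\beta=\lceil a/\log^2k\rceil,\quad s_0=\max\{2,\beta\},\quad s_1=\max\{2,\lceil\min\{a/2,1/D_2\}\rceil\}.
\]
Then $s_0\le s_1\le\lfloor a/2\rfloor+1$ and $s_1D_2\le C$. By Lemma \ref{lem:basic}(a) there is $\rho_0=c\log\log k\ge1$ with $D_{1+\rho_0}\le D\sqrt{\log k}$. It satisfies
\begin{equation}\label{eq:rho}
\beta D_{1+\rho_0}\le b+1,\qquad(s_1+1)D_{1+\rho_0}\le\tfrac1{16}\log k.
\end{equation}

Call an element \emph{known} if it is a root or has occurred in a query answered ``yes''. Let $A_i$ be the current set of known elements of $V_i$. We split $A_i$ into \emph{blocks} in order of arrival. The root is a closed block by itself. Each later block is closed once it has at least $\beta$ elements, and two elements arriving together enter the same block. Blocks therefore have size at most $\beta+1$. Let $\bar A_i$ be the union of the closed blocks, and put
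\[
\lambda(v,i)=\min\{\Gamma,L(v,\bar A_i)\}.
\]
The \emph{weight} of a query is computed just before it is asked. It is $\lambda(v,i)$ if the query pairs an unknown $v$ with a member of $A_i$ and is the first such query for $(v,i)$. It is $1$ if both elements are unknown, and $0$ in all other cases. A query is \emph{$s$-early} if neither of its elements lies in a cluster that already has $|A_i|\ge s$.

\begin{lemma}\label{lem:main}
There are constants $c,K$ such that, with probability $1-o_k(1)$, the following holds for all integers $s\in[s_0,s_1]$. If at least $k/2$ clusters end with $|A_i|\ge s$, then the queries of weight at most $K/\gamma(s)$ have total weight at least $ck^2s$.
\end{lemma}

\begin{proof}
Fix $s$. We prove the claim outside one event of probability $o_k(1)$ that does not depend on $s$, and a further event of probability $O(e^{-ks})$. A union bound over $s$ then gives the lemma. We often use $s\ge a/\log^2k$.

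\head{Step 1: Setting up a predictor.} The predictor sees only $W$. It simulates the algorithm and guesses the answers as follows.
\begin{itemize}
\item For an $s$-early query of weight $\lambda>0$, it guesses ``yes'' with probability $\theta\lambda/k$. Here $\theta\ge1$ is a constant chosen in Step 5.
\item After a ``yes'' between two unknown elements $u,v$, it guesses their cluster $i$ among the uncompleted clusters, with probability proportional to $\lambda(u,i)\lambda(v,i)$.
\item As soon as $|A_i|\ge s$, it \emph{completes} cluster $i$ from the \emph{seed} $S_i=A_i$. Starting from $A=S_i$, it adds elements until $|A|=a$. Each element $x$ is chosen outside $A$ and outside the completed clusters, with probability proportional to $\min\{\Gamma,L(x,A)\}$.
\item When the algorithm halts, it completes the other clusters in the same way, in order of index, with $S_i=A_i$.
\end{itemize}
If all guesses so far are right, they determine the answer to every query that has weight $0$ or is not $s$-early.

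Draw an independent uniform order $\prec$ on $[n]$, and let $\pi$ be its restriction to each of the sets $V_i\setminus S_i$ of the true run. Thus $\Pi=\prod_i(a-|S_i|)!$. Let $R(\sigma,\pi\mid W)$ be the probability that every guess is right and the completions follow $\pi$. The guesses determine $(\sigma,\pi)$, so Lemma \ref{lem:pred} applies. Put $M=\sum_i(|S_i|-1)$, and note that $|S_i|\le s+1$.

\head{Step 2: Removing adaptivity.} Condition on $\sigma$ and $\prec$. A seed with its blocks can be chosen in at most $(ea/s)^s(2s/\beta)^s\le(2e\log^2k)^s$ ways. So there are at most $e^{3ks\log\log k}$ \emph{seed systems}. A \emph{pattern} is a seed system together with an order of completion, and there are at most $e^{2ks\log k}$ patterns. We prove each estimate for a fixed seed system or pattern and then take a union bound.

For $v\notin V_i$, let $X_{v,i}$ be the maximum of $\min\{\Gamma,L(v,P)\}$ over the unions $P$ of initial blocks of $S_i$ with $|P|\le s$. Then $\lambda(v,i)\le X_{v,i}$ as long as cluster $i$ is uncompleted. For a fixed seed system the values $L(v,P)$ form a martingale, and Doob's inequality gives
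\begin{equation}\label{eq:doob}
\E X_{v,i}^{1+\rho}\le4e^{\rho sD_{1+\rho}}\qquad(\rho\ge1).
\end{equation}
The $X_{v,i}$ with $v\in V_j$, $j>i$, are independent, and so are those with $j<i$. A sum $Y$ of independent variables in $[0,\Gamma^2]$ satisfies $\Pr(Y\ge2\E Y+\Gamma^2t)\le e^{-t}$. Take $t=3ks\log k$. It follows that if each seed system specifies a sum $Y=\sum g_{v,i}(X_{v,i})$ with terms in $[0,\Gamma^2]$, then with probability $1-2e^{-ks}$,
\begin{equation}\label{eq:conc}
Y\le2\E Y+o(k^2s)\quad\text{for all seed systems.}
\end{equation}

\head{Step 3: Bounding the numerators.} For a non-root $u\in S_i$, let $S^u$ be the union of the blocks before that of $u$, and let $\lambda_u=\min\{\Gamma,L(u,S^u)\}$. For $u\in V_i$ let $P_u=\{y\in V_i:y\prec u\}$. For $u\in V_i\setminus S_i$, let $S^u=S_i\setminus P_u$ and $\lambda_u=\min\{\Gamma,L(u,S_i\cup P_u)\}$. The $\lambda_u$ are the numerators of the right guesses. We claim that
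\begin{equation}\label{eq:num}
\prod_{u\text{ non-root}}\lambda_u\ge e^{-Cks}L_\sigma.
\end{equation}
Indeed, $L_\sigma/\prod\lambda_u\le F_1F_2$, where
\[
F_1=\prod_{u\in[n]}\max\Big\{1,\frac{L(u,P_u)}{\sqrt\Gamma}\Big\},\qquad
F_2=\prod_{\text{blocks }B}L(B)\prod_{u\text{ non-root}}\max\Big\{1,\frac{L(u,S^u)}{\sqrt\Gamma}\Big\},
\]
and $B$ runs over the blocks of the seeds.

The factor $F_1$ depends neither on $s$ nor on the seeds, and $\E\log F_1\le ne^{aD_2}/\sqrt\Gamma\le nk^{-1/40}$. So $\log F_1\le n/\log^2k\le ks$ outside one event of probability $o_k(1)$.

For a fixed seed system, the factors of $F_2$ use disjoint sets of entries, all with law $f_+$. The blocks contain at most $ks\beta$ pairs, and $|S^u|\le s+1$. By \eqref{eq:rho},
\[
\E F_2^{\rho_0}\le e^{\rho_0(b+1)ks}(1+k^{-1/16})^n\le e^{\rho_0(b+2)ks}.
\]
For a large constant $C$, Markov's inequality gives $\Pr(F_2>e^{Cks})\le e^{-4ks\log\log k}$. A union bound over seed systems proves \eqref{eq:num}.

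\head{Step 4: Bounding the denominators.} The denominator in the guess of the cluster of a pair $u,v$ is at most $(N_u+N_v)/2$, where $N_u=\Gamma^2+\sum_{i:u\notin V_i}X_{u,i}^2$. By \eqref{eq:doob} with $\rho=1$ and by \eqref{eq:conc}, the sum of $N_u$ over the at most $ks$ non-root seed elements is at most $Ck^2s$. Since $x\le ke^{x/k}$, if there are $p$ such guesses then their denominators have product at most $k^pe^{Cks}$.

The completions involve up to $n$ guesses and need a finer estimate. Let $k_i$ be the number of uncompleted clusters, including $i$, when $i$ is completed. The $k_i$ are a permutation of $1,\dots,k$. For $v$ in a cluster completed after $i$, put
\[
Z_{v,i}=\frac1a\sum_{x\in V_i\setminus S_i}\big(\min\{\Gamma,L(v,S_i\cup P_x)\}-1\big).
\]
Let $d_x$ be the denominator when $x\in V_i$ is added. Members of $V_i$ contribute at most $a\Gamma$ to it. Using $\log y\le y-1$,
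\[
\sum_i\sum_{x\in V_i\setminus S_i}\log\frac{d_x}{k_ia}\le a\Gamma\log(ek)+\sum_{i,v}\frac{Z_{v,i}}{k_i}.
\]
The first term is at most $ks$. For a fixed pattern the $Z_{v,i}$ are independent, because an entry between two clusters is used only by the one completed first. They have nonpositive means and lie in $[-1,\Gamma-1]$. By Hoeffding's inequality, the last sum exceeds $ks$ with probability at most
\[
\exp\Big(-\frac{2k^2s^2}{a\Gamma^2\log(ek)}\Big)\le e^{-3ks\log k}.
\]
So with probability $1-e^{-ks}$, every pattern has $\prod_xd_x\le e^{2ks}\prod_i(k_ia)^{a-|S_i|}$.

Next, $|\Sigma|\Pi\ge N!\,a^{-M}$ and $\prod_ik_i^{|S_i|-1}\ge k^M(k!/k^k)^s\ge k^Me^{-ks}$. Using $N!\ge(N/e)^N$ and $k!\le ek(k/e)^k$, we get
\begin{equation}\label{eq:den}
\frac{|\Sigma|\Pi}{\prod_xd_x}\ge k^Me^{-3ks}\frac{N!}{a^N(k!)^{a-1}}\ge k^Me^{-3ks}e^{-k}(ek)^{-a}\ge k^Me^{-5ks}.
\end{equation}

\head{Step 5: The total weight is large.} Let $\Lambda$ be the total weight of the $s$-early queries answered ``no''. Since $\theta\Gamma/k\le1/2$, they contribute a factor at least $e^{-2\theta\Lambda/k}$ to $R$. Each guessed ``yes'' adds one or two seed elements, so there are at least $M/2$ of them. Together with the cluster guesses they contribute at least $\theta^{M/2}k^{-M}e^{-Cks}\prod\lambda_u$, the product being over non-root seed elements. With \eqref{eq:num} and \eqref{eq:den},
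\[
\frac{R\,|\Sigma|\,\Pi}{L_\sigma}\ge\exp\Big(\frac M2\log\theta-C_1ks-\frac{2\theta\Lambda}k\Big),
\]
where $C_1$ does not depend on $\theta$. By Lemma \ref{lem:pred}, the left side is below $e^{ks}$ with probability $1-e^{-ks}$. If $k/2$ clusters reach size $s$, then $M\ge ks/4$. Choosing $\log\theta=8(C_1+2)$ gives $\Lambda\ge k^2s/(2\theta)$.

\head{Step 6: Large weights contribute little.} Let $K\ge2$. An $s$-early ``no'' query of weight above $K/\gamma(s)$ has weight above $1$. So it corresponds to a pair $(v,i)$ with $v\notin V_i$, its weight is at most $X_{v,i}$, and different such queries correspond to different pairs. Pick $\rho\ge1$ with $(s/a)^{1/\rho}e^{-sD_{1+\rho}}\ge\gamma(s)/2$. By \eqref{eq:doob},
\[
\E\big[X_{v,i}\mathbf 1\{X_{v,i}>K/\gamma(s)\}\big]\le4\Big(\frac{\gamma(s)e^{sD_{1+\rho}}}K\Big)^\rho\le\frac{8s}{Ka}.
\]
There are at most $k^2a$ pairs. By \eqref{eq:conc}, these queries have total weight at most $(16/K+o(1))k^2s$. Taking $K=64\theta$ and subtracting from $\Lambda$ proves the lemma.
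\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We have $\E L_\sigma=e^{NaD_2/2}\le k^{N/20}$, so $L_\sigma\le k^{N/10}$ with probability $1-o_k(1)$. A run with more than $nk\ge k^2T$ queries satisfies the claim. By Lemma \ref{lem:yes}, outside an event of probability $o_k(1)$, every other correct run receives at least $3N/4$ ``yes'' answers. Then $\sum_i(|A_i|-1)\ge3N/4$, so at least $k/2$ clusters end with $|A_i|\ge\lfloor a/2\rfloor+1\ge s_1$. If $\lambda_1,\dots,\lambda_Q$ are the weights of the queries, Lemma \ref{lem:main} gives
\begin{equation}\label{eq:scale}
\sum_{t\le Q}\lambda_t\mathbf 1\{\lambda_t\le K/\gamma(s)\}\ge ck^2s\qquad(s_0\le s\le s_1).
\end{equation}
For $m\ge0$ let $I_m=\{s\in[s_0,s_1]:2^{-m-1}<\gamma(s)\le2^{-m}\}$. For each nonempty $I_m$, apply \eqref{eq:scale} to $s=\max I_m\ge|I_m|$, multiply by $2^{-m}$, and sum over $m$:
\[
ck^2\sum_{s=s_0}^{s_1}\gamma(s)\le\sum_{t\le Q}\lambda_t\sum_{m:\,\lambda_t\le2^{m+1}K}2^{-m}\le4KQ.
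\]
It remains to treat the two ends of the sum $T$. Inequality \eqref{eq:scale} also gives $k^2s\gamma(s)=O(Q)$ for $s=s_0$ and $s=s_1$. The terms beyond $s_1$ add up to $O(s_1\gamma(s_1))$ by Lemma \ref{lem:basic}(b). Taking $\rho=\rho_0$ and using \eqref{eq:rho} shows $\gamma(s_0)\ge c$, so the terms below $s_0$ add up to $O(s_0\gamma(s_0))$. Hence $Q\ge ck^2T$.

The matching upper bound on $Q^*$ is Theorem \ref{thm:ub}, because here $n=O(kT\log^2k)$ by Lemma \ref{lem:basic}(c).
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{A Las Vegas Algorithm}

Let $s^*$ be the largest power of two not exceeding $\max\{1,a/8\}$. Every cluster found so far keeps a \emph{reference block} $B_i$ of $s^*$ members. While there are unclustered elements, we take the smallest one, $v$, and do the following.

\head{Phase 1. Assignment.} Query $v$ against one member of each existing cluster, in decreasing order of $L(v,B_i)$. At the first ``yes'', put $v$ in that cluster. If there is none, go to Phase 2.

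\head{Phase 2. Growing a new cluster.} Open a cluster with $B=\{v\}$. For each $s=1,2,4,\dots$ with $s<s^*$, run the following stage, at whose start $|B|=s$. Rank the unclustered elements $u$ by decreasing $L(u,B)$, breaking ties with fresh independent uniform variables. Query them against $v$ in this order until $2s$ answers are ``yes''. Add these $2s$ elements to the cluster, and let them \emph{replace} $B$. The last $B$ is the reference block.

\medskip
The output is always correct, and exactly $n-k$ answers are ``yes''. Scoring and sorting take time $O(n^2\log n)$. For Bernoulli distributions the rankings only count ones, so the algorithm needs only $a$ and which of $f_\pm$ has the larger mean.

\subsection{Analysis}

Consider the randomized tests on $s$ samples that accept with probability $\alpha$ under $f_+$. Let $\phi_s(\alpha)$ be their least acceptance probability under $f_-$.

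\begin{lemma}\label{lem:np}
If $s\le\min\{a,2/h\}$, then $\phi_s(\alpha)\le C\gamma(s)\,\alpha(1+\alpha a/s)$ for all $\alpha\in(0,1]$. Also, $\phi_j(1/2)\le2e^{-2hj}$ for all $j$.
\end{lemma}

\begin{proof}
Let $Y$ be the log-likelihood ratio of the $s$ samples, and let $\rho\ge1$. Under the tilted law $f_{1+\rho}$, it has mean $x=s\psi'(1+\rho)$ and variance $\nu=s\psi''(1+\rho)\le Ce^{2b\rho}$.

Under this law, $|Y-x|\le50b$ with probability at least $\min\{3/4,1/\sqrt\nu\}$. For $\sqrt\nu\le25b$ this is Chebyshev's inequality. Otherwise the Gaussian mass of the interval is at least $5b/\sqrt\nu$, and the Berry--Esseen error at each endpoint is at most $2b/\sqrt\nu$.

Put $I(\rho)=\rho x-s\psi(1+\rho)\ge0$. Changing measure back to $f_+$ gives
\[
\Pr{}_{f_+}(Y\ge x-50b)\ge e^{-I(\rho)-C_2\rho}
\]
for a constant $C_2>0$. If $\log(1/\alpha)\ge I(1)+C_2$, choose $\rho\ge1$ by continuity so that the right side equals $\alpha$. Then $x=\log(1/\alpha)/\rho+sD_{1+\rho}-C_2$. A test that accepts only on $\{Y\ge x-50b\}$ shows that
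\[
\phi_s(\alpha)\le\alpha e^{50b-x}\le C\alpha\cdot\alpha^{1/\rho}e^{-sD_{1+\rho}}.
\]
Otherwise $\alpha\ge c$, because $I(1)\le C$, and the final bound holds with $\rho=1$ since $sD_2\le C$. Now use $\alpha^{1/\rho}\le(s/a)^{1/\rho}(1+\alpha a/s)$.

For the second claim, let $\xi$ be a median, under $f_+$, of the likelihood ratio of $j$ samples. Markov's inequality for its power $-1/2$ gives $1/2\le\sqrt\xi(1-h)^j$. Hence $\phi_j(1/2)\le1/(2\xi)\le2(1-h)^{2j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
We count the ``no'' answers. Each cluster is grown from its smallest element, and each new block consists of its top-ranked remaining members. So its blocks are determined by its internal entries and the tie-breaks of its members. The choice of a block does not use the entries between that block and the members still remaining. Given the blocks so far, those entries are therefore independent with law $f_+$, and the entries between clusters are independent with law $f_-$.

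\emph{Phase 1.} Elements that open a cluster cost at most $k^2\le nk/a$ in total. For $v\in V_i$ in no block, and $j\ne i$,
\[
\Pr\big(L(v,B_j)\ge L(v,B_i)\big)\le\E\sqrt{L(v,B_j)/L(v,B_i)}=(1-h)^{2s^*}\le e^{-ah/8}.
\]
The phase thus costs at most $nk/a+nke^{-ah/8}$, which is $O(nkT/a)$ by Lemma \ref{lem:basic}(c).

\emph{Phase 2.} Consider stage $s$ of one cluster. It has $m\ge7a/8$ remaining members, and $2s\le m/7$. Map each pair (score, tie-break) to its upper tail probability under $f_+$. The members become $m$ independent uniform variables, and the stage ends at the $2s$-th smallest of them, $U$. This order statistic satisfies
\[
\E U\le Cs/a,\qquad\E U^2\le C(s/a)^2,\qquad\Pr(U>1/2)\le e^{-ca}.
\]
By the Neyman--Pearson lemma, the score of a given non-member outranks this member with conditional probability $\phi_s(U)$. Counting all non-members, clustered or not, the stage costs at most $n\E\phi_s(U)$.

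Let $t$ be the power of two in $[1/h,2/h)$. For $s\le t$, Lemma \ref{lem:np} gives $\E\phi_s(U)\le Cs\gamma(s)/a$. By Lemma \ref{lem:basic}(b), these terms sum to $O(T/a)$. For $s>t$ and $\alpha\le1/2$, requiring two tests on disjoint samples to accept gives $\phi_s(\alpha)\le\phi_t(2\alpha)\phi_{s-t}(1/2)$. Hence
\[
\E\phi_s(U)\le C\,\frac{t\gamma(t)}a\Big(\frac st\Big)^2e^{-2h(s-t)}+e^{-ca}.
\]
Over the powers of two $s\in(t,a]$, these terms also sum to $O(T/a)$. So each cluster costs $O(nT/a)$.
\end{proof}

\section{The Threshold (Proof of Theorem \ref{thm:cliff})}\label{sec:cliff}

Let $aD=(2\tau+o(1))\log k$. Since $D\le b$, we have $\log k=O(a)$. Put $\delta=(\log k)^{-1/2}$. For a set $X$ of size at most $a$, write
\[
x_j=|X\cap V_j|/a,\qquad\Delta(X)=\sum_{j:\,x_j\ge\delta}x_j(1-\tau x_j).
\]
Both sides of the threshold follow from one lemma.

\begin{lemma}\label{lem:sets}
Fix $\sigma$ and at most $k2^a$ families $\mathcal X$ of sets of size at most $a$. With probability $1-O(1/k)$ the following hold, with uniform $o(1)$ terms.
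\begin{enumerate}
\item[(a)] Every subset $I$ of a cluster has $\log L(I)\le(\tau|I|/a+o(1))|I|\log k$.
\item[(b)] Every $(a-1)$-subset $I$ of a cluster has $\log L(I)\ge(\tau-o(1))a\log k$.
\item[(c)] Each family has $\sum_{X\in\mathcal X}L(X)\le k^{(1-\min_{\mathcal X}\Delta+o(1))a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=|I|=xa\ge2$ and $\rho>0$. Apply Markov's inequality to $L(I)^\rho$, with a union bound over at most $k(e/x)^t$ sets. Except with probability $e^{-t}/k$, all of them satisfy
\[
\frac{\log L(I)}t\le\frac t2D_{1+\rho}+\frac1\rho\Big(\log\frac{e^2}x+\frac{2\log k}t\Big).
\]
Fix a small $x_0$. For $x\ge x_0$ take $\rho=x_0$. The bound is then at most $(e^{Cx_0}\tau x+o(1))\log k$. For $x<x_0$ take $\rho=c\log(1/x)$, so that $D_{1+\rho}\le D/\sqrt x$. The bound is then at most $(\tau\sqrt{x_0}+C/\log(1/x_0)+o(1))\log k$. Let $x_0\to0$ slowly.

(b) Apply Markov's inequality to $L(I)^{-\rho}$. With probability $1-1/k$, all $n$ such sets have $\log L(I)\ge\binom{a-1}2D_{1-\rho}-\log(nk)/\rho$. Since $\log(nk)=o(a\log k)$, we can let $\rho\to0$ slowly.

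(c) Condition on entries within clusters that satisfy (a). Then $L(X)$ has mean $\prod_jL(X\cap V_j)\le k^{(\tau\sum x_j^2+o(1))a}$. The pieces $X\cap V_j$ with $x_j<\delta$ contribute at most $\delta$ to $\sum x_j^2$. The other pieces can be chosen in at most $(k2^a+1)^{1/\delta}=k^{o(a)}$ ways. If they have total size $ya$, the rest of $X$ can be chosen in at most $\sum_{j\le(1-y)a}\binom nj\le k^{(1-y)a}e^a$ ways. So the bound holds in expectation. Markov's inequality and the union bound cost a factor $k^22^a=k^{o(a)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}(a)]
Fix $0<\eta\le(1-\tau)/8$ and put $s=\lceil\eta a\rceil$. Use the random clustering of Section \ref{sec:lb}. We show that a correct run with at most $nk^{1-6\eta}$ queries has probability $o(1)$. Since $\eta$ is arbitrary and $Q^*\le nk$, this suffices.

By Lemma \ref{lem:sets}(a) we may assume $L_\sigma\le k^{(\tau+o(1))n}$. By Lemma \ref{lem:yes} we may assume that the run receives at least $(1-\tau)n/2$ ``yes'' answers. Then at least $\eta k$ clusters reach $|A_i|\ge s$, so $M=\Omega(n)$.

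We use the predictor of Step 1 with three changes. It guesses ``yes'' with probability $k^{6\eta-1}$. It guesses the cluster of a pair uniformly. It completes $S_i$ in one step, choosing an $a$-set $X$ with $S_i\subseteq X\subseteq[n]$ with probability $L(X)/Z(S_i)$, where $Z(S_i)$ is the normalizing sum. No order is needed, so $\Pi=1$.

Let $S\subseteq V_i$ have $x=|S|/a\le2\eta$. The function $y(1-\tau y)$ is nonnegative and concave on $[0,1]$, and so it is at least $x(1-2\eta)$ on $[x,1]$. Thus every $a$-set $X\supseteq S$ has $\Delta(X)\ge x(1-2\eta)-\delta$. By Lemma \ref{lem:sets}(c), $Z(S)\le k^{a-(1-2\eta)|S|+o(a)}$ for all such $S$ at once.

The ``no'' answers contribute at least $e^{-2n}$ to $R$, and each non-root seed element contributes at least $k^{3\eta-1}$. Therefore
\[
R\ge e^{-2n}k^{(3\eta-1)M}\,L_\sigma\,k^{-n+(1-2\eta)M-o(n)}.
\]
Since $|\Sigma|\ge k^{n-o(n)}$, we get $R|\Sigma|/L_\sigma\ge k^{\eta M-o(n)}=k^{\Omega(n)}$. By Lemma \ref{lem:pred} this has probability $o(1)$.
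\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}(b)]
We combine exhaustive search with a withholding argument, as in \cite{hwx}. Fix $0<\eta<1/4$ with $\tau(1-\eta)>1$. Call an $(a-1)$-set $X$ \emph{heavy} if $L(X)\ge k^{\tau(1-\eta/2)a}$, and \emph{near} $V_j$ if $x_j>1-\eta$. A set near no cluster has $1-\Delta(X)\le\tau(1-\eta)$. By Lemma \ref{lem:sets}, the following event $\mathcal G$ has probability $1-O(1/k)$: every heavy set is near a cluster, and every $(a-1)$-subset of a cluster is heavy.

On $\mathcal G$, two heavy sets are near the same cluster exactly when they share more than $a/2$ elements. So the algorithm can sort the heavy sets into $k$ classes without queries. It runs the Boyer--Moore majority vote \cite{bm} on one set of each class. This finds a representative of every cluster with at most $n$ queries in total.

For every other element $v$, let $X_j^v$ maximize $L$ among the sets of class $j$ that avoid $v$, with ties broken lexicographically. Query $v$ against the representatives in decreasing order of $L(v,X_j^v)$ until a ``yes''. If any step fails, run the trivial algorithm with $nk$ queries. If none fails, we have covered $[n]$ by $k$ groups, each inside a cluster, so the output is correct. The complement of $\mathcal G$ contributes $O(n)$ to the expected cost.

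On $\mathcal G$, the set $X_j^v$ equals the maximizer $\tilde X_j$ of $L$ among all $(a-1)$-sets near $V_j$ that avoid $v$. The sets $\tilde X_j$ are independent of the entries at $v$. Let $v\in V_i$ and $j\ne i$. Given these sets, $\E\sqrt{L(v,\tilde X_j)/L(v,\tilde X_i)}$ is a product over the elements of their symmetric difference. At least $2(1-2\eta)a$ factors equal $1-h$. There are at most $4\eta a$ others, and each is at most $e^{Ch}$ by Lemma \ref{lem:basic}(a). So the expected number of ``no'' answers in this step, on $\mathcal G$, is at most
\[
nk(1-h)^{2a}e^{C\eta ah}=nk^{1-2\tau D_{1/2}/D+O(\eta)+o(1)}.
\]
Let $\eta\to0$ slowly.
\end{proof}

\head{Discussion.} The Hellinger divergence fixes the position and height of the peak of $Q^*$, the higher R\'enyi divergences fix the descent, and the Kullback--Leibler divergence fixes where the descent ends. Between $aD_2=\frac1{10}\log k$ and the threshold our bounds agree only up to a factor $k^{o(1)}$. We conjecture that $\Theta(k^2T)$ is correct for all $\tau<1$. Above the threshold we have proved only upper bounds. Theorem \ref{thm:ub} remains valid there, and we do not know how far it is optimal among efficient algorithms. Unbounded likelihood ratios are also left open.

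\begin{thebibliography}{99}
\bibitem{arikan} E. Ar\i kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inform. Theory}, 42(1), 1996.
\bibitem{bmnn} J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}, 2016.
\bibitem{barron} A. R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.
\bibitem{basu} S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.
\bibitem{bm} R. S. Boyer and J S. Moore. MJRTY: a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 1991.
\bibitem{cds} D. Chakrabarty, A. Dudeja, and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.
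\bibitem{dkmr} S. Davidson, S. Khanna, T. Milo, and S. Roy. Top-$k$ and clustering with noisy comparisons. \emph{ACM Trans. Database Syst.}, 39(4), 2014.
\bibitem{gadde} A. Gadde, E. En Gad, S. Avestimehr, and A. Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372, 2016.
\bibitem{hwx} B. Hajek, Y. Wu, and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory}, 63(8), 2017. arXiv:1509.07859.
\bibitem{jltv} S. Janson, T. \L uczak, T. Turova, and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. \emph{Ann. Appl. Probab.}, 22(5), 2012.
\bibitem{ms} A. Mazumdar and B. Saha. Query complexity of clustering with side information. In \emph{NIPS}, 2017. arXiv:1706.07719.
\bibitem{teo} R. S. Y. Teo, P. N. Karthik, R. K. Vinayak, and V. Y. F. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.
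\bibitem{wang} J. Wang, G. Li, T. Kraska, M. J. Franklin, and J. Feng. Leveraging transitive relations for crowdsourced joins. In \emph{SIGMOD}, 2013.
\end{thebibliography}

\appendix

\section{Evaluating the Formula (Proof of Corollary \ref{cor})}\label{app}

We always have $e^{-sD_\infty}\le\gamma(s)\le e^{-sD_2}$. For fixed $f_\pm$ and $s$, any bounded range of $\rho$ contributes $o(1)$ to the supremum as $a\to\infty$, so $\gamma(s)\to e^{-sD_\infty}$. Dominated convergence gives the plateau $T\to1/(e^{D_\infty}-1)$. Below we write $z=ah$, and we use $T\ge s\gamma(s)/4$ from Lemma \ref{lem:basic}(b).

\head{(a)} Here $\ell=\pm u$ with $u\asymp\epsilon\asymp\sqrt h$, and $e^{\psi(\alpha)}=\cosh((\alpha-\frac12)u)/\cosh(u/2)$. So $D_{1+\rho}\asymp\min\{\rho h,\sqrt h\}$ for $\rho\ge1$. Since $\log(a/s)+sh\ge\log z$, every $\rho\ge1$ satisfies
\[
\frac{\log(a/s)}\rho+2\rho sh\ge\frac{\log z}\rho+\rho sh\ge2\sqrt{sh\log z}.
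\]
Hence $\gamma(s)\le e^{-cs\sqrt h}+e^{-c\sqrt{sh\log z}}$, and summing gives $T=O(1/\sqrt h+1/(h\log z))$. Conversely, $\gamma(s)\ge e^{-su}$ gives $T\ge c/\sqrt h$. If $s=\lfloor1/(h\log z)\rfloor\ge1$, then $\rho=\log z$ gives $\gamma(s)\ge c$, so $T\ge c/(h\log z)$.

\head{(b)} Here $h\asymp q$. By Bernoulli's inequality,
\[
q\big(r^{1+\rho}-1-(1+\rho)(r-1)\big)\le e^{\psi(1+\rho)}-1\le qr^{1+\rho}.
\]
So $D_{1+\rho}\asymp hr^\rho/\rho$ whenever $\rho\ge1$ and $qr^\rho\le1$. Put $y=\sqrt{\log r\log z}$. Since $h\le1/z$, for large $z$ this covers $1\le\rho\le3y/\log r$. Taking $\rho=y/\log r$ and $s=\lfloor e^{-y}/h\rfloor$ gives $T\ge ce^{-2y}/h$.

For the upper bound, if $s\le1/h$ then
\[
s\gamma(s)\le\sup_{\rho\ge1}\frac{z^{-1/\rho}}{D_{1+\rho}}\le\frac{Cye^{-2y}}h.
\]
Here we used $z^{-1/\rho}r^{-\rho}\le e^{-2y}$ for $\rho\le3y/\log r$, and the monotonicity of $D_{1+\rho}$ for larger $\rho$. Use this bound for $e^{-2y}/h<s\le1/h$, use $\gamma\le1$ for smaller $s$, and use Lemma \ref{lem:basic}(b) for larger $s$. This gives $T\le Cy^2e^{-2y}/h$.

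\head{(c)} Here $D_\infty=\log\frac{1-q}{1-rq}\asymp h\asymp D_2$, so $T\asymp\min\{a,1/h\}=1/h$. \qed

\end{document}
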